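# Locally Private Frequency Estimation under Any Prior: A Dimension-Free Reduction to Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In frequency estimation under local differential privacy (LDP), an aggregator can use prior knowledge both to choose the protocol and to process the reports. We determine what this achieves for non-interactive protocols at high privacy. For every prior and alphabet size, the least mean squared error under an $\varepsilon$-LDP protocol is that of a Gaussian linear model with the same Fisher information. This holds up to a factor $e^{O(\varepsilon)}$ in the number of users, and corrections that vanish as that number grows, uniformly in the alphabet and the prior. As $\varepsilon\to0$, the optimal tradeoff is therefore a Gaussian design problem over the cut polytope. For $\varepsilon\le1$ and every prior, we also show that Gaussian post-processing of the unary encoding frequency oracle matches the best use of the full reports, up to absolute constant factors in the error and in the number of users.

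## 1. Introduction

In locally private frequency estimation, each of $n$ users holds one of $a$ symbols and sends a randomised report to an aggregator. Lopuhaä-Zwakenberg, Li, Škorić and Li [1] study this problem when the distribution $P$ of the symbols is itself drawn from a prior $\mu$. They bound the mean squared error (MSE) from below by $a/(n\varepsilon^2)$ for fixed $a$, as $n\to\infty$ and then $\varepsilon\to0$. They show that this is tight for $a=2$.

That limit hides most of the effect of the prior. Standard protocols measure each probability with noise of order $1/(\varepsilon\sqrt n)$, while the average probability is $1/a$. When $n\varepsilon^2\lesssim a^2$, noise exceeds signal on most symbols, and the error depends heavily on what the aggregator already knows. This is the regime in which post-processing is most useful [2,3]. Classical asymptotics do not describe it, since the dimension may exceed the number of users.

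**Question 1.1.** *For a given prior, alphabet size and number of users, how small can the MSE be under $\varepsilon$-LDP, and which protocol attains it?*

Two related questions are raised in [1]. The first is whether a large output alphabet helps. The second is whether anything is lost by compressing the reports into a linear frequency oracle before post-processing.

### 1.1 Our contributions

All results concern non-interactive protocols. For a positive semidefinite matrix $A$, let $\mathrm G_\mu(A)$ be the least MSE for estimating $P\sim\mu$ from $A^{1/2}P+\zeta$, where $\zeta$ is standard Gaussian. In the next two statements, $o(1)$ tends to zero as $\varepsilon\to0$ and $n\to\infty$, at any relative rate, **uniformly in $a$, $\mu$ and the protocol**.

**Theorem 1.2 (Informal version of Corollary 3.3).** *Let $D$ be the Fisher information matrix of an $\varepsilon$-LDP protocol $Q$ at any one input distribution. Then*
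$$\mathrm G_\mu\big((1+o(1))nD\big)\le \mathrm{MSE}_\mu(Q,n)\le(1+o(1))\,\mathrm G_\mu\big((1-o(1))nD\big).$$

The prior may be discrete or singular, and may have arbitrary dependence between symbols. The result also holds for estimating any bounded function of $P$. For unary encoding it is sharp at every fixed $\varepsilon$, provided the largest probability tends to zero (Corollary 3.4). It does not come from a central limit theorem: the two experiments can be far apart for other decision problems (Example 4.3).

Optimising over protocols answers Question 1.1 at high privacy.

**Theorem 1.3 (Informal version of Theorem 4.1).** *Let $\Gamma_\mu(t)$ be the infimum of $\mathrm G_\mu(t\Sigma)$ over covariance-type matrices $\Sigma=\mathbb E[ss^{\mathsf T}]$ of random sign vectors $s\in\{\pm1\}^a$. The least MSE over all non-interactive $\varepsilon$-LDP schemes satisfies*
$$\Gamma_\mu\big((1+o(1))\tfrac{n\varepsilon^2}4\big)\le \mathrm{OPT}_\mu(n,\varepsilon)\le(1+o(1))\,\Gamma_\mu\big((1-o(1))\tfrac{n\varepsilon^2}4\big).$$
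*The upper bound is attained by randomised response on a random two-part partition of the alphabet.*

It follows that in this limit $O(a/\delta^2)$ outputs suffice for every prior, at the price of a factor $1+O(\delta)$ in users (Corollary 4.2). Proposition 3.5 transfers both theorems to the empirical frequencies.

These theorems use the posterior mean given all reports. A simpler estimator is optimal up to constants.

**Theorem 1.4 (Informal version of Theorem 5.1).** *Let $\varepsilon\le1$. Take the unary encoding frequency oracle of $21n$ users, and compute the posterior mean as if its noise were Gaussian with an inflated variance. For every prior, the MSE is at most $8$ times that of the best estimator that sees the full unary encoding reports of $n$ users.*

Theorem 5.1 also gives a formula for this error, up to constants, that involves only distances between draws from the prior.

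| Result | Scope | Users | Conclusion |
|---|---|---|---|
| [1] | continuous priors, fixed $a$ | $n\to\infty$ | lower bound, tight for $a=2$ as $\varepsilon\to0$ |
| [4] | worst case, fixed $a$ | $n\to\infty$ | exact constant for every $\varepsilon$ |
| [5] | worst case, unbiased estimators | every $n$ | optimal error for every $\varepsilon$ |
| Theorem 4.1 | every prior, every $a$ | every $n$ | two-sided bounds, matching as $\varepsilon\to0$, $n\to\infty$ |

*Table 1. Sharp results on the MSE under non-interactive LDP.*

Section 2 fixes notation. Section 3 proves the reduction, Section 4 optimises over protocols, and Section 5 treats post-processing.

### 1.2 Related work

Ye and Barg [4] found the exact asymptotic minimax constant for a fixed alphabet, and Pan [5] gives finite-sample optima for unbiased estimators. Steinberger [6] shows that Fisher information governs asymptotic efficiency in fixed parametric models. Barnes, Chen and Özgür [7] combine it with the van Trees inequality, which gives lower bounds through smooth priors. For linear queries in the worst case, approximately optimal mechanisms are given in [8,9]. We are not aware of an earlier two-sided description of the Bayes error for all priors and alphabet sizes.

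Our reduction builds on the comparison of channels. Makur and Polyanskiy [10] characterise the "less noisy" order by $\chi^2$-divergences. Our replacement of one observation at a time is the usual tensorisation argument for that order, which Polyanskiy and Wu [11] apply to estimation on graphs. The principle that Fisher information selects an equivalent Gaussian channel is known asymptotically in low-rank matrix estimation [12]. Here we obtain inequalities in both directions, with no dependence on the dimension. The use of two-valued rows in Section 4 goes back to Kairouz, Oh and Viswanath [13].

Jia and Gong [2] proposed treating oracle noise as Gaussian and taking a posterior mean. Our analysis of such estimators uses the standard PAC-Bayesian argument [14] and a mutual information bound of Haussler and Opper [15]. The additional step is to arrange for the information terms to cancel, leaving only the Gaussian MSE.

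## 2. Preliminaries

### 2.1 Setting

Let $\mathcal P$ be the simplex of distributions on $\{1,\dots,a\}$, with $a\ge2$, and let $\mu$ be any Borel probability measure on $\mathcal P$. We draw $P\sim\mu$ and then $X_1,\dots,X_n$ independently from $P$. The vector of their empirical frequencies is $F$.

A *protocol* is a matrix $Q=(Q_{y|x})$ with finitely many rows, whose columns are probability vectors. We delete zero rows. In a *non-interactive scheme*, user $i$ independently sends $Y_i$ drawn from column $X_i$ of a protocol $Q_i$. The $Q_i$ may differ, and may depend on public randomness that is independent of the data.

### 2.2 Privacy and utility metrics

A protocol is *$\varepsilon$-LDP* if $Q_{y|x}\le e^\varepsilon Q_{y|x'}$ for all $x,x',y$ [16]. Throughout, $\varepsilon>0$ and
$$\rho=\tanh(\varepsilon/2),\qquad \kappa=\sinh^2(\varepsilon/2).$$
Thus $(1+\rho)/(1-\rho)=e^\varepsilon$ and $1/(1-\rho^2)=\cosh^2(\varepsilon/2)$.

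Asoodeh and Zhang [17] prove that an $\varepsilon$-LDP protocol contracts $\chi^2$-divergence by a factor of at most $\rho^2$. Applying this to perturbations of the input distribution, and taking adjoints, gives the following.

**Fact 2.1.** *If $Y$ is an $\varepsilon$-LDP report of $X$, then for every distribution of $X$ and all real functions $f,f'$,*
$$\operatorname{Var}\mathbb E[f(X)\mid Y]\le\rho^2\operatorname{Var}f(X),\qquad \operatorname{Var}\mathbb E[f'(Y)\mid X]\le\rho^2\operatorname{Var}f'(Y).$$

A *target* is a bounded measurable map $g$ from $\mathcal P$ to a separable Hilbert space. The main example is $g(p)=p$. For an observation $O$, the least possible MSE is
$$\operatorname{mmse}(O)=\mathbb E\big\|g(P)-\mathbb E[g(P)\mid O]\big\|^2.$$
We write $\mathrm{MSE}_\mu(Q,n)$ for this quantity when $O$ consists of $n$ reports from $Q$. We write $\mathrm{OPT}_\mu(n,\varepsilon)$ for its infimum over non-interactive $\varepsilon$-LDP schemes with $n$ users.

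### 2.3 Information matrices and the Gaussian model

Let $H=\{v\in\mathbb R^a:\sum_xv_x=0\}$ and $\|v\|_A^2=v^{\mathsf T}Av$. Matrix inequalities refer to quadratic forms on $H$ unless stated otherwise. As in [1], put
$$D_p(Q)=Q^{\mathsf T}\operatorname{diag}(Qp)^{-1}Q.$$
On $H$, this is the Fisher information of one report at $p$.

A *Gaussian observation of precision $A$* is $A^{1/2}P+\zeta$, with $\zeta$ independent and standard Gaussian. Its mmse is $\mathrm G_\mu(A)$, which depends only on the restriction of $A$ to $H$. By sufficiency, independent observations of precisions $A$ and $A'$ are equivalent to one of precision $A+A'$. In particular, $\mathrm G_\mu$ is nonincreasing.

### 2.4 Unary encoding

Optimised unary encoding [18], denoted UE, outputs $a$ independent bits. The bit of the user's symbol equals $1$ with probability $1/2$. Every other bit equals $1$ with probability $q=1/(e^\varepsilon+1)$. Its *frequency oracle* for $n$ users is the unbiased estimator
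$$V=\frac2{n\rho}\sum_{i=1}^n(Y_i-q\mathbf 1).$$

Relative to $a$ independent Bernoulli$(q)$ bits, the report of symbol $x$ has density $1+\xi_x$. The variables $\xi_x$ are independent and centred, with values $(e^\varepsilon-1)/2$ and $-(1-e^{-\varepsilon})/2$. Direct calculation gives
$$\mathbb E\xi_x^2=\kappa,\quad \mathbb E\xi_x^3=2\kappa^2,\quad \mathbb E\xi_x^4\le e^\varepsilon\kappa^2,\quad 1+\xi_x\ge\frac1{1+\rho}.$$
Hence, for $v\in H$,
$$\|v\|^2_{D_p(\mathrm{UE})}=\mathbb E\frac{\langle\xi,v\rangle^2}{1+\langle\xi,p\rangle}\le(1+\rho)\kappa\|v\|^2.\tag{1}$$

## 3. Reduction to the Gaussian model

The argument has three steps.

1. One report reduces the posterior variance by a quadratic form in $D_p(Q)$.
2. A weak Gaussian observation reduces it, to first order, by the same form in its precision.
3. Both statements hold for every posterior, so observations can be exchanged one at a time.

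### 3.1 The comparison theorem

Fix a closed convex set $K\subseteq\mathcal P$ with $\mu(K)=1$. Write $R_A=\sup_{p,p'\in K}\|p-p'\|_A^2$.

**Theorem 3.1.** *The following hold for every prior and target. The matrices $A,A_i,B$ are positive semidefinite.*

*(a) Let $N_t$ be Poisson with mean $t$. If $B\preceq D_p(Q)\preceq A$ for all $p\in K$, then*
$$\mathrm G_\mu(tA)\le\mathbb E\,\mathrm{MSE}_\mu(Q,N_t)\le\mathrm G_\mu(tB).$$

*(b) If $B\preceq D_p(Q)$ for all $p\in K$, then for $n\ge1$ and $0<\delta<1$,*
$$\mathrm{MSE}_\mu(Q,n)\le\frac{\mathrm G_\mu((1-\delta)nB)}{1-e^{-\delta^2n/2}}.$$

*(c) Let each $Q_i$ be $\varepsilon$-LDP, with $D_p(Q_i)\preceq A_i$ for all $p\in K$. Put $\eta=\min\{\rho^2,\frac14\max_iR_{A_i}\}$. Then*
$$\operatorname{mmse}(Y_1,\dots,Y_n)\ge\mathrm G_\mu\Big(\frac{A_1+\dots+A_n}{1-\eta}\Big).$$

Summing over an orthonormal basis, we may assume that $g$ is real valued. Let $\nu$ be a probability measure on $K$, with mean $\bar p\in K$ and covariance matrix $C$. Put $\tilde g=g-\mathbb E_\nu g$ and $c=\mathbb E_\nu[\tilde g(P)P]\in H$. The *gain* of an observation $O$ is $\operatorname{Var}\mathbb E[g(P)\mid O]$ when $P\sim\nu$.

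**Lemma 3.2.**

1. *One report from $Q$ has gain $\|c\|^2_{D_{\bar p}(Q)}$.*
2. *A Gaussian observation of precision $A$ has gain at least $\|c\|_A^2/(1+\|A^{1/2}CA^{1/2}\|)$.*
3. *If $R_A\le1$ and $|\tilde g|\le M$, the latter gain differs from $\|c\|_A^2$ by at most $3M^2R_A^2$.*

*Proof.* The report $y$ has probability $(Q\bar p)_y$, and $\mathbb E[\tilde g\,1_{Y=y}]=(Qc)_y$. The gain is therefore $\sum_y(Qc)_y^2/(Q\bar p)_y$, which proves part 1.

Let $Z$ be the Gaussian observation and $w=A^{1/2}c$. By Cauchy–Schwarz, the gain is at least $\operatorname{Cov}(g,\langle w,Z\rangle)^2/\operatorname{Var}\langle w,Z\rangle$. The covariance is $\|w\|^2$, and the variance is at most $\|w\|^2(1+\|A^{1/2}CA^{1/2}\|)$. This proves part 2.

For part 3, let $\theta=A^{1/2}(P-\bar p)$ and $R=R_A$. Then $\|\theta\|^2\le R$ and $\|c\|_A^2=\|\mathbb E_\nu\tilde g\theta\|^2\le M^2R$. Part 2 shows that the gain is at least $\|c\|_A^2-M^2R^2$.

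For the other direction, put $\ell_\theta(z)=e^{\langle z,\theta\rangle-\|\theta\|^2/2}$. The gain equals
$$\mathbb E_\zeta\frac{(\mathbb E_\nu[\tilde g\,\ell_\theta(\zeta)])^2}{\mathbb E_\nu\,\ell_\theta(\zeta)}.$$
Since $\mathbb E_\nu\theta=0$, Jensen's inequality bounds the denominator below by $e^{-R/2}$. Let primes denote an independent copy. Using $\mathbb E_\zeta[\ell_\theta\ell_{\theta'}]=e^{\langle\theta,\theta'\rangle}$ and $|e^u-1-u|\le u^2$ for $|u|\le1$, the gain is at most
$$e^{R/2}\,\mathbb E\big[\tilde g\tilde g'e^{\langle\theta,\theta'\rangle}\big]\le(1+R)\big(\|c\|_A^2+M^2R^2\big)\le\|c\|_A^2+3M^2R^2.\qquad\square$$

*Proof of Theorem 3.1.* Let $O_1,\dots,O_k$ be independent given $P$, and let $\nu$ be the posterior given all of them except $O_j$. Then $\nu$ is carried by $K$. By the law of total variance, including $O_j$ lowers the mmse by its expected gain under $\nu$. So if the gain of $O_j'$ is at least that of $O_j$ minus $\gamma$ for every $\nu$ on $K$, replacing $O_j$ by $O_j'$ raises the mmse by at most $\gamma$.

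(a) Take $k$ large and $\tau=t/k$. A *thinned report* is a report from $Q$ with probability $\tau$, and a blank otherwise, independently of the input. Its gain is $\tau\|c\|^2_{D_{\bar p}(Q)}$, which lies between $\tau\|c\|_B^2$ and $\tau\|c\|_A^2$. By Lemma 3.2(3), these two numbers are the gains of Gaussian observations of precisions $\tau B$ and $\tau A$, up to $O(\tau^2)$ uniformly in $\nu$. After $k$ replacements we get
$$\mathrm G_\mu(tA)-O(1/k)\le\mathbb E\,\mathrm{MSE}_\mu\big(Q,\mathrm{Bin}(k,t/k)\big)\le\mathrm G_\mu(tB)+O(1/k).$$
Let $k\to\infty$. The implied constants depend on the problem, but they disappear in this limit. Each inequality used only its own hypothesis.

(b) The error is nonincreasing in the number of users, so
$$\mathbb P(N_t\le n)\,\mathrm{MSE}_\mu(Q,n)\le\mathbb E\,\mathrm{MSE}_\mu(Q,N_t)\le \mathrm G_\mu(tB).$$
For $t=(1-\delta)n$, the Chernoff bound gives $\mathbb P(N_t>n)\le e^{-\delta^2n/2}$.

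(c) Fix $i$ and $\nu$, and write $D=D_{\bar p}(Q_i)$. We claim that $\|D^{1/2}CD^{1/2}\|\le\eta$. This norm is the largest variance of $\langle w,D^{1/2}P\rangle$ over unit vectors $w$, so it is at most $R_{A_i}/4$. By the factorisation that defines $D$, it also equals the largest value of $\operatorname{Var}\mathbb E[f(Y_i)\mid P]$ subject to $\mathbb Ef(Y_i)^2=1$. Since $P\to X_i\to Y_i$ is a Markov chain, Fact 2.1 bounds this by $\rho^2$.

By Lemma 3.2(2), a Gaussian observation of precision $D/(1-\eta)$ now has gain at least $\|c\|_D^2$, which is the gain of $Y_i$. The same holds for the larger precision $A_i/(1-\eta)$, which does not depend on $\nu$. Replace the reports one at a time. $\square$

For $K=\mathcal P$, the hypotheses of (a) are also necessary if its conclusion is to hold for all priors and all $t$. To see this, take the prior uniform on $p\pm v$, for interior $p$ and small $v\in H$, and compare the terms of order $t$ as $t\to0$.

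### 3.2 Bounds from $\varepsilon$-LDP

**Corollary 3.3.** *Let $Q$ be $\varepsilon$-LDP and $D=D_{p_0}(Q)$ for any $p_0\in\mathcal P$. For every prior, target, $n\ge1$ and $0<\delta<1$,*
$$\mathrm G_\mu\big(e^\varepsilon\cosh^2(\tfrac\varepsilon2)\,nD\big)\le\mathrm{MSE}_\mu(Q,n)\le\frac{\mathrm G_\mu((1-\delta)e^{-\varepsilon}nD)}{1-e^{-\delta^2n/2}}.$$

*Proof.* The ratio $(Qp)_y/(Qp_0)_y$ lies in $[e^{-\varepsilon},e^\varepsilon]$. Hence $e^{-\varepsilon}D\preceq D_p(Q)\preceq e^\varepsilon D$ on all of $\mathcal P$, and Theorem 3.1 applies. $\square$

Taking $\delta=n^{-1/3}$ gives Theorem 1.2. The factor $e^\varepsilon$ only accounts for the variation of $D_p$ over $K$. When that variation is small, $\varepsilon$ need not be.

**Corollary 3.4.** *Let $\varepsilon>0$ and $0<h\le1$. Suppose that $\max_xP_x\le he^{-\varepsilon}$ almost surely. Then, for every target, $n\ge1$ and $0<\delta<1$,*
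$$\mathrm G_\mu\big((1+h)^3n\kappa I\big)\le\mathrm{MSE}_\mu(\mathrm{UE},n)\le\frac{\mathrm G_\mu\big(\frac{1-\delta}{1+h}n\kappa I\big)}{1-e^{-\delta^2n/2}}.$$

*Proof.* Let $m=he^{-\varepsilon}$ and $K=\{p:\max_xp_x\le m\}$. On $K$ we have $\|p\|^2\le m$, and also $\kappa m\le h/4$. In (1), write $S=\langle\xi,v\rangle$ and $T=\langle\xi,p\rangle$. The moments of $\xi$ give
$$0\le\mathbb ES^2T\le2\kappa^2m\|v\|^2,\qquad\mathbb ES^2T^2\le\kappa^2(3m+e^\varepsilon m^2)\|v\|^2.$$
By Cauchy–Schwarz,
$$\mathbb E\frac{S^2}{1+T}\ge\frac{(\mathbb ES^2)^2}{\mathbb ES^2(1+T)}\ge\frac{\kappa\|v\|^2}{1+h}.$$
Since $1+T\ge1/2$, we have $1/(1+T)\le1-T+2T^2$. Therefore
$$\mathbb E\frac{S^2}{1+T}\le\kappa\big(1+\tfrac32h+\tfrac12h^2\big)\|v\|^2\le\kappa(1+h)^2\|v\|^2.$$
Finally, $\|p-p'\|^2\le2m$ on $K$. So in Theorem 3.1(c) we have $\eta\le h/2$, and $1/(1-\eta)\le1+h$. $\square$

### 3.3 Frequencies and other metrics

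Let $\mathrm{MSE}^{\rm distr}$ and $\mathrm{MSE}^{\rm freq}$ be the least errors for estimating $P$ and $F$. Put $S_n=\mathbb E\|F-P\|^2=(1-\mathbb E\|P\|^2)/n$.

**Proposition 3.5.** *For every prior and every non-interactive $\varepsilon$-LDP scheme,*
$$(1-\rho)(\mathrm{MSE}^{\rm distr}+S_n)\le\mathrm{MSE}^{\rm freq}\le(1+\rho)(\mathrm{MSE}^{\rm distr}+S_n).$$

*Proof.* Condition on the public randomness. Let $\tilde F=\mathbb E[F\mid P,\vec Y]$, $u^2=\mathbb E\|\tilde F-P\|^2$ and $M=\mathrm{MSE}^{\rm distr}$. Given $P$, the vector $\tilde F-P$ is the average of the independent centred vectors $\mathbb E[e_{X_i}\mid P,Y_i]-P$. Fact 2.1, applied to each coordinate, gives $u^2\le\rho^2S_n$.

The difference $F-\tilde F$ is orthogonal to all functions of $(P,\vec Y)$. Hence $\mathrm{MSE}^{\rm freq}=S_n-u^2+\tilde M$, where $\tilde M$ is the least error for estimating $\tilde F$. The triangle inequality gives $|\sqrt{\tilde M}-\sqrt M|\le u$. Also, $2u\sqrt M\le\rho(M+S_n)$. This proves the upper bound, and the lower bound when $u\le\sqrt M$. If $u>\sqrt M$, then $M\le\rho^2S_n$, and
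$$\mathrm{MSE}^{\rm freq}\ge(1-\rho^2)S_n\ge(1-\rho)(M+S_n).\qquad\square$$

The bounds of Theorem 3.1 also extend in two other directions.

*Worst-case error.* For a compact class of distributions and a continuous target in $\mathbb R^d$, the minimax MSE is the supremum of the Bayes MSE over priors on the class [19]. The bounds therefore hold for minimax errors over every such class contained in $K$.

*Total variation.* The target $g(p)=(1_{[0,p_x]})_x\in L^2[0,1]^a$ satisfies $\|g(p)-g(p')\|^2=\|p-p'\|_1$. Two independent posterior draws are thus at expected $\ell_1$ distance $2\operatorname{mmse}$. By the triangle inequality, the least $\ell_1$ error lies between $\operatorname{mmse}$ and $2\operatorname{mmse}$. The bounds hold for $\ell_1$ error with an additional factor $2$.

## 4. Optimal protocols

### 4.1 The tradeoff for an arbitrary prior

For a distribution $w$ on $\{\pm1\}^a$, let $\Sigma_w=\mathbb E_{s\sim w}[ss^{\mathsf T}]$. These matrices form the *cut polytope* $\mathrm{CUT}_a$. Define
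$$\Gamma_\mu(t)=\inf_{\Sigma\in\mathrm{CUT}_a}\mathrm G_\mu(t\Sigma).$$
The protocol $Q_w$ draws $s\sim w$ and reports $(s,r)$, where $r=s_x$ with probability $(1+\rho)/2$ and $r=-s_x$ otherwise. It is $\varepsilon$-LDP. If each user's $s$ is drawn publicly, only one bit is sent.

Put $\kappa_+=e^\varepsilon\cosh^4(\varepsilon/2)\rho^2$. Both $\kappa_+$ and $\rho^2$ equal $(1+O(\varepsilon))\varepsilon^2/4$ as $\varepsilon\to0$.

**Theorem 4.1.** *Let $n\ge1$ and $0<\delta<1$.*

*(a) For any $\varepsilon$-LDP protocols $Q_1,\dots,Q_n$ there is a matrix $\Sigma\in\mathrm{CUT}_a$ such that, for every prior and target, $\operatorname{mmse}(Y_1,\dots,Y_n)\ge\mathrm G_\mu(n\kappa_+\Sigma)$.*

*(b) For every $w$, prior and target,*
$$\mathrm{MSE}_\mu(Q_w,n)\le \frac{\mathrm G_\mu((1-\delta)n\rho^2\Sigma_w)}{1-e^{-\delta^2n/2}}.$$

*Consequently,*
$$\Gamma_\mu(n\kappa_+)\le\mathrm{OPT}_\mu(n,\varepsilon)\le\frac{\Gamma_\mu((1-\delta)n\rho^2)}{1-e^{-\delta^2n/2}}.$$

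*Proof.* (a) Each row of an $\varepsilon$-LDP protocol $Q$ can be written as $m_y(\mathbf 1+\rho z_y)$, with $m_y>0$ and $z_y\in[-1,1]^a$. Then $(Qp)_y\ge(1-\rho)m_y$, and summing gives $\sum_ym_y\le1/(1-\rho)$. For $v\in H$,
$$\|v\|^2_{D_p(Q)}\le\frac{\rho^2}{1-\rho}\sum_ym_y\langle z_y,v\rangle^2.$$
Draw $y$ with probability proportional to $m_y$, and then a sign vector $s$ with mean $z_y$. Let $w$ be the law of $s$. By Jensen's inequality,
$$D_p(Q)\preceq\frac{\rho^2}{(1-\rho)^2}\Sigma_w\qquad\text{for all }p\in\mathcal P.$$
Apply Theorem 3.1(c) with $\eta\le\rho^2$, and let $\Sigma$ be the average of the $n$ resulting matrices. The coefficient is $\rho^2/((1-\rho)^2(1-\rho^2))=\kappa_+$.

(b) For $v\in H$,
$$\|v\|^2_{D_p(Q_w)}=\mathbb E_{s\sim w}\frac{\rho^2\langle s,v\rangle^2}{1-\rho^2\langle s,p\rangle^2}\ge\rho^2\|v\|^2_{\Sigma_w}.$$
Now apply Theorem 3.1(b).

For schemes with public randomness, (a) applies to each of its values. This gives the final statement. $\square$

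Replacing $\mathrm{CUT}_a$ by the set of all correlation matrices changes the argument of $\Gamma_\mu$ by a factor of at most $\pi/2$. This is the standard rounding bound [20]: the signs of a Gaussian vector with correlation matrix $C$ have second moment matrix $\frac2\pi\arcsin[C]\succeq\frac2\pi C$, with the arcsine taken entrywise.

### 4.2 The size of the output alphabet

**Corollary 4.2.** *For every $\varepsilon$-LDP protocol $Q$ and $0<\delta<1$, there is an $\varepsilon$-LDP protocol $Q'$ with at most $2\lceil a/\delta^2\rceil$ outputs such that, for every prior, target and $n\ge1$,*
$$\mathrm{MSE}_\mu(Q',N)\le\frac{\mathrm{MSE}_\mu(Q,n)}{1-e^{-\delta^2N/2}}\qquad\text{whenever}\quad N\ge e^\varepsilon\cosh^4(\tfrac\varepsilon2)\frac{(1+\delta)^2}{(1-\delta)^3}\,n.$$

*Proof.* Let $\Sigma_w$ be the matrix constructed from $Q$ in Theorem 4.1(a). It does not depend on $n$. By the theorem of Batson, Spielman and Srivastava [21], some nonnegative combination of at most $\lceil a/\delta^2\rceil$ of the matrices $ss^{\mathsf T}$ lies between $(1-\delta)^2\Sigma_w$ and $(1+\delta)^2\Sigma_w$ on $\mathbb R^a$. A diagonal entry shows that its total weight is at most $(1+\delta)^2$. Normalising gives a distribution $w'$ with $\Sigma_{w'}\succeq\big(\frac{1-\delta}{1+\delta}\big)^2\Sigma_w$. Take $Q'=Q_{w'}$ and apply both parts of Theorem 4.1. $\square$

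### 4.3 A limitation

The reduction does not extend to all decision problems.

**Example 4.3.** Let the alphabet be $\{\pm1\}^k$, and let $P$ be the point mass at a uniform symbol $x$. Let $w$ be uniform on the $k$ coordinate functions. A Gaussian observation of precision $t\Sigma_w$ is equivalent to observing $\sqrt{t/k}\,x+\zeta$ in $\mathbb R^k$. Its sign vector $T$ satisfies $\langle T,x\rangle/\sqrt k\to\mathcal N(\sqrt{2t/\pi},1)$ in law as $k\to\infty$.

Any fixed number $n$ of reports from $Q_w$ leaves at least $k-n$ coordinates of $x$ uniform. So every sign vector $T$ computed from them satisfies $\langle T,x\rangle/\sqrt k\to\mathcal N(0,1)$. For large $t$, the Gaussian observation almost always yields a correlation that the reports almost never yield, however large the fixed number $n$ is.

## 5. Post-processing a frequency oracle

In this section $g(p)=p$. Given the UE frequency oracle $V$ of $N$ users, define
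$$\hat P_N=\frac{\int p\,e^{-\beta\|V-p\|^2/2}\,\mu(dp)}{\int e^{-\beta\|V-p\|^2/2}\,\mu(dp)},\qquad\beta=\frac{N\rho^2}{2+\rho^2}.$$
This is the posterior mean for Gaussian noise of variance $1/\beta$. It uses only $a$ counts, although UE has $2^a$ outputs.

Write $\Delta=p-P$, and define
$$\Psi(A)=-\mathbb E_P\log\int e^{-\|\Delta\|_A^2}\mu(dp),\qquad\psi(s)=\Psi(sI).$$
The function $\Psi$ is nondecreasing, and it is concave by Hölder's inequality. Hence
$$L_\mu(s):=\psi'(s)=\mathbb E_P\,\frac{\int\|\Delta\|^2e^{-s\|\Delta\|^2}\mu(dp)}{\int e^{-s\|\Delta\|^2}\mu(dp)}$$
is nonincreasing. We call $\mu$ *exchangeable* if it is invariant under permutations of the symbols. The Jeffreys prior used in [1] is an example.

**Theorem 5.1.** *Let $0<\varepsilon\le1$ and $n\ge1$. For every prior,*
$$\mathbb E\|\hat P_N-P\|^2\le8\,\mathrm{MSE}_\mu(\mathrm{UE},n)\qquad\text{if }N\ge21n,$$
*and*
$$\tfrac14L_\mu(2n\varepsilon^2)\le\mathrm{MSE}_\mu(\mathrm{UE},n)\le\mathbb E\|\hat P_n-P\|^2\le3L_\mu(n\varepsilon^2/83).$$
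*If $\mu$ is exchangeable, both statements hold with $\mathrm{OPT}_\mu(n,\varepsilon)$ in place of $\mathrm{MSE}_\mu(\mathrm{UE},n)$, and with $78$ in place of $21$.*

The proof bounds the error of $\hat P_N$ from above, and the Gaussian error from below, by increments of $\psi$.

**Lemma 5.2.** $\ \mathbb E\|\hat P_N-P\|^2\le\frac8\beta\big(\psi(\beta/2)-\psi(\beta/8)\big)$.

*Proof.* Let $W=V-P$. It is an average of $N$ terms that are independent and centred given $P$. Each term is the sum of $\frac2\rho(Y_i-\mathbb E[Y_i\mid X_i])$ and $e_{X_i}-P$. Apply Hoeffding's lemma to the independent bits given $X_i$, and then to $v_{X_i}$, whose range is at most $\sqrt2\|v\|$. This gives
$$\mathbb E[e^{\langle W,v\rangle}\mid P]\le\exp\Big(\frac{\|v\|^2}{N}\Big(\frac1{2\rho^2}+\frac14\Big)\Big)=e^{\|v\|^2/(4\beta)}.\tag{2}$$

The estimator is the mean of the measure proportional to $e^{\beta\langle W,\Delta\rangle-\beta\|\Delta\|^2/2}\mu(dp)$. Jensen's inequality for this measure gives
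$$\frac\beta8\|\hat P_N-P\|^2\le\log\!\int e^{\beta\langle W,\Delta\rangle-3\beta\|\Delta\|^2/8}\mu(dp)-\log\!\int e^{\beta\langle W,\Delta\rangle-\beta\|\Delta\|^2/2}\mu(dp).$$
By concavity of the logarithm and (2), the first logarithm has expectation at most $-\psi(\beta/8)$. The second is a convex function of $W$, and $\mathbb E[W\mid P]=0$. Its expectation is therefore at least $-\psi(\beta/2)$. $\square$

**Lemma 5.3.** *For every positive semidefinite $A$ and $s>0$,*
$$\psi(s)\le\Psi(A/2)+2s\,\mathrm G_\mu(A).$$

*Proof.* Let $Z=A^{1/2}P+\zeta$. By convexity in $\zeta$, as in [15], the mutual information satisfies
$$\mathrm I(P;Z)=-\mathbb E\log\int e^{\langle\zeta,A^{1/2}\Delta\rangle-\|\Delta\|_A^2/2}\mu(dp)\le\Psi(A/2).$$
Let $P'$ be a posterior draw given $Z$. Then $P'\sim\mu$, $\mathrm I(P;P')\le\mathrm I(P;Z)$, and $\mathbb E\|P'-P\|^2=2\mathrm G_\mu(A)$. For each value of $P$, the Gibbs variational inequality gives
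$$-\log\int e^{-s\|\Delta\|^2}\mu(dp)\le\mathrm{KL}\big(\operatorname{law}(P'\mid P)\,\|\,\mu\big)+s\,\mathbb E[\|P'-P\|^2\mid P].$$
Taking expectations yields $\psi(s)\le\mathrm I(P;P')+2s\,\mathrm G_\mu(A)$. $\square$

*Proof of Theorem 5.1.* We first show that the competing error $E$ satisfies
$$\psi(s)-\psi(t/2)\le2sE\qquad\text{for all }s>0,\tag{3}$$
for a suitable $t$.

For $E=\mathrm{MSE}_\mu(\mathrm{UE},n)$, equation (1) and Theorem 3.1(c) give $E\ge\mathrm G_\mu(tI)$ with
$$t=n(1+\rho)\cosh^4(\varepsilon/2)\rho^2.$$
So (3) follows from Lemma 5.3.

Now let $\mu$ be exchangeable. For $\Sigma\in\mathrm{CUT}_a$, the average of $\Sigma$ over all permutations has unit diagonal and a constant off-diagonal entry of at least $-1$. It is thus at most $2I$ on $H$. By concavity and permutation invariance of $\Psi$, we get $\Psi(n\kappa_+\Sigma/2)\le\psi(n\kappa_+)$. Theorem 4.1 and Lemma 5.3 then give (3) for $E=\mathrm{OPT}_\mu(n,\varepsilon)$, with $t=2n\kappa_+$.

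If $\beta\ge4t$, Lemma 5.2 and (3) with $s=\beta/2$ give
$$\mathbb E\|\hat P_N-P\|^2\le\frac8\beta\big(\psi(\beta/2)-\psi(t/2)\big)\le8E.$$
For $\varepsilon\le1$ we have $4(2+\rho^2)\cosh^4(\varepsilon/2)<14.32$, $1+\rho<1.463$ and $2e^\varepsilon<5.44$. So $\beta\ge4t$ follows from $N\ge21n$ in the first case, and from $N\ge78n$ in the second.

In both cases $t\le2n\kappa_+\le2n\varepsilon^2$. With $s=2n\varepsilon^2$, concavity and (3) give
$$\tfrac s2L_\mu(s)\le\psi(s)-\psi(s/2)\le2sE,$$
which is the lower bound. Finally, concavity and Lemma 5.2 with $N=n$ give $\mathbb E\|\hat P_n-P\|^2\le3L_\mu(\beta/8)$. Since $\rho\ge\varepsilon\tanh(1/2)$ and $\rho\le\tanh(1/2)$, we have $\beta/8\ge n\varepsilon^2/83$. $\square$

## 6. Further research

For large $\varepsilon$ and arbitrary priors, our bounds on the optimal tradeoff are separated by a factor $e^{O(\varepsilon)}$ in users. The matrix $D_p$ can then vary greatly over the support of the prior, and a sharp description must account for this variation.

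We give no efficient algorithm for minimising $\mathrm G_\mu$ over the cut polytope. It would be useful to identify priors, beyond exchangeable ones, for which a nearly optimal design can be written down. We also do not know whether the constants in Theorem 5.1 can be brought to $1+o(1)$ by another post-processing of the same oracle.

Finally, our replacement argument requires that no protocol depends on earlier reports. Interaction can help exponentially in some learning problems [16], so the interactive tradeoff for a general prior is a separate question.
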